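\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\red}{\operatorname{red}}
\newcommand{\GL}{\mathrm{GL}}

\begin{document}

\begin{frontmatter}

\title{On the Universality of Two-Sided Ansatz Equations for Square Matrix Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study block formulas, which build a $kn\times kn$ pencil $\cL$ from the coefficients of an $n\times n$ matrix polynomial $P$ of grade $k$ by sums, products and inverses, in the same way for all $n$. We assume only that $\cL$ is regular for one scalar input and has the eigenvalues of $P$ for almost all inputs. We prove that every linear formula of this kind satisfies an ansatz equation $M\cL N=P\oplus 0$ whose polynomial multipliers do not depend on $P$. Nonlinear formulas are Schur complements of solutions of such equations. Consequently, wherever the continuous extension of $\det\cL/\det P$ is nonzero, $\cL$ is a strong linearization, shifts the minimal indices by two fixed integers, and obeys a backward error bound that involves one condition number but not $n$. Up to constant equivalence, the block Kronecker ansatz spaces are exactly the largest of the resulting spaces of $kn\times kn$ pencils. They are not the only ones. We determine all one-sided ansatz spaces, find in them linearizations that decrease minimal indices, and show that linear formulas realize exactly $3k-2$ pairs of shifts.
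\end{abstract}

\end{frontmatter}

\section{Introduction}

The eigenvalue problem for a matrix polynomial
$$P(\lambda)=\sum_{i=0}^k P_i\lambda^i,\qquad P_i\in\F^{n\times n},\quad \F=\mathbb{R}\text{ or }\C,$$
is usually solved by passing to a linearization. Two large supplies of linearizations are the ansatz spaces $\mathbb{L}_1$, $\mathbb{L}_2$, $\mathbb{DL}$ of \cite{MMMM} and the Fiedler pencils \cite{AV}, which are permuted block Kronecker pencils \cite{DLPV}. Fa\ss bender and Saltenberger \cite{FS} connected the two through the equation
\begin{equation}\label{eq:BK}
\big((\Lambda_\eta^T\oplus I_\epsilon)\otimes I_n\big)\,\cL(\lambda)\,\big((\Lambda_\epsilon\oplus I_\eta)\otimes I_n\big)=\alpha P(\lambda)\oplus 0_{\epsilon n\times\eta n},
\end{equation}
where $\Lambda_j=[\,\lambda^j\ \cdots\ \lambda\ 1\,]^T$, $\epsilon+\eta+1=k$ and $\alpha\in\F$. Its solutions form the block Kronecker ansatz space $\mathbb{G}_{\eta+1}(P)$. Bueno et al.\ \cite{BDPSZ} found the same pencils independently and showed that they cover nearly all Fiedler-like families. Pencils built on other dual bases appear in \cite{DLPV,RVV}, and \cite[Rem.~1]{FS} suggests studying the corresponding ansatz equations.

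In all of this work one first writes down a family and then verifies its properties. These include being a strong linearization for regular and singular $P$, the recovery of eigenvectors and minimal indices, and backward stability (see the list in \cite[Sec.~1]{BDPSZ}). This leaves open which other families exist, and whether a family with the right eigenvalues can lack the other properties.

We address both questions for square matrix polynomials. We consider any $k\times k$ block pencil whose blocks are fixed rational expressions in $P_0,\dots,P_k$ and in free parameter matrices. We call it a \emph{valid formula} if it is regular for one scalar input and has the eigenvalues of $P$ for almost all inputs of every size. Our results are the following.
\begin{enumerate}
\item Every valid linear formula satisfies an equation of the shape \eqref{eq:BK}, with suitable polynomial matrices in place of $\Lambda_\eta^T\oplus I_\epsilon$ and $\Lambda_\epsilon\oplus I_\eta$. These matrices depend neither on $P$, nor on the parameters, nor on $n$. Valid nonlinear formulas are Schur complements of solutions of such equations (Theorem~\ref{thm:main}).
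\item Under one nonsingularity condition, which for regular $P$ just says that the pencil is regular, every valid formula gives a strong linearization with fixed shifts of the minimal indices. It also satisfies a backward error bound that depends on $n$ only through a condition number (Theorems~\ref{thm:lin} and~\ref{thm:stab}).
\item Among all admissible ansatz equations for $kn\times kn$ pencils, those with the largest solution spaces are exactly the equations \eqref{eq:BK}, up to constant equivalence (Theorem~\ref{thm:max}).
\item Other ansatz spaces exist, and we determine all one-sided ones (Theorem~\ref{thm:one}). They contain linearizations that \emph{decrease} minimal indices, which no strong block minimal bases pencil does. Linear formulas realize exactly $3k-2$ pairs of shifts, of which block Kronecker pencils account for $k$ (Theorem~\ref{thm:shifts}).
\end{enumerate}

The closest converse results that we know concern scalar polynomials. Sparse companion matrices are classified in \cite{EKSV}, and the Smith form of generalized companion pencils is determined in \cite{DH}. Neither setting includes pencils that fail for some inputs, as those in $\mathbb{DL}$ do. Our main algebraic tool, Lemma~\ref{lem:split}, is in essence a special case of the Singularit\"atstellensatz of Klep and Vol\v{c}i\v{c} \cite[Thm.~3.6]{KV}, which we apply over the field $\F(\lambda)$. We give a direct proof, since it yields a quadratic size bound. Backward error analyses for companion and block Kronecker pencils are given in \cite{VDD,DLPV}. The bounds in \cite{DLPV} have explicit constants, while ours do not.

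Section~\ref{sec:not} fixes the notation. Section~\ref{sec:gen} introduces the general ansatz spaces and proves their universality and their main properties. Section~\ref{sec:double} treats formulas that satisfy several ansatz equations. Section~\ref{sec:BK} locates the block Kronecker ansatz spaces in this theory and constructs new spaces. Section~\ref{sec:con} concludes.

\section{Basic Notation}\label{sec:not}

We fix $k\geq2$ and put $\K=\F(\lambda)$. The polynomials of degree at most $d$ form the space $\F_d[\lambda]$. The matrix polynomial $P$ is always square and of grade $k$, so $P_k=0$ is allowed. \emph{Whenever a matrix $U$ over $\K$ multiplies a matrix made of $n\times n$ blocks, it stands for $U\otimes I_n$.} A \emph{constant equivalence} is a map $\cL\mapsto U\cL V$ with $U,V\in\GL_k(\F)$. ``Almost all'' means all outside a proper algebraic subset.

The rings $\F[\lambda]$ and $\F[\lambda^{-1}]$ are principal ideal domains with field of fractions $\K$. Hence, over either ring, any chain of subspaces of $\K^s$ is spanned by the leading columns of an invertible matrix. We call such a matrix \emph{adapted} to the chain.

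\subsection{Linearizations and Block Formulas}

A $kn\times kn$ pencil $\cL$ is a \emph{linearization} of $P$ if it is equivalent to $I\oplus P$ over $\F[\lambda]$. It is \emph{strong} if, in addition, $\lambda^{-1}\cL$ is equivalent to $I\oplus\lambda^{-k}P$ over $\F[\lambda^{-1}]$. If $\epsilon_1,\epsilon_2,\dots$ are the right minimal indices of a matrix polynomial, its polynomial right null vectors of degree at most $d$ form a space of dimension $\sum_i\max(0,d-\epsilon_i+1)$. These dimensions determine the indices, and the same holds on the left.

For a tuple $Z=(Z_0,\dots,Z_r)$ of $n\times n$ matrices with $r\geq k$, let $P_Z=\sum_{j=0}^kZ_j\lambda^j$. The matrices $Z_{k+1},\dots,Z_r$ serve as free parameters.

\begin{definition}[Valid Formula]\label{def:formula}
A \emph{formula} is a $k\times k$ block pencil $\cL_Z=\lambda X(Z)+Y(Z)$ in which each block of $X$ and $Y$ is an expression, independent of $n$, built from $I,Z_0,\dots,Z_r$ by linear combinations, products and inverses. It is \emph{linear} if only linear combinations are used. It is \emph{valid in size $n$} if
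\begin{enumerate}
\item[(V1)] $\cL_z$ is defined and regular for at least one tuple $z$ of scalars, and
\item[(V2)] for almost all tuples $Z$ of $n\times n$ matrices, every finite eigenvalue of $P_Z$ is an eigenvalue of $\cL_Z$.
\end{enumerate}
It is \emph{valid} if it is valid in every size.
\end{definition}

The definition covers $\mathbb{L}_1$, $\mathbb{L}_2$ and $\mathbb{DL}$ for each fixed nonzero ansatz vector, the spaces $\mathbb{G}_{\eta+1}$, and the Fiedler-like pencils, including those with inverted coefficients. Other polynomial bases are covered as well, because a change of basis acts linearly on the coefficients. Pencils larger than $kn\times kn$ and constructions that use transposes or matrix factorizations are not covered.

To treat nonlinear formulas we need one more notion. A reader interested only in linear formulas may take $s=k$ throughout. A \emph{bordered pencil} of size $s\geq k$ is an $s\times s$ block pencil
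$$\cL=\begin{bmatrix}\cL_{11}(\lambda)&\cL_{12}(\lambda)\\ \cL_{21}&G\end{bmatrix}$$
whose last $s-k$ block rows $[\,\cL_{21}\ G\,]$ are constant. Thus $\deg\det\cL\leq kn$. If the square block $G$ is nonsingular or absent, we call $\cL$ \emph{reducible} and put $\red\cL=\cL_{11}-\cL_{12}G^{-1}\cL_{21}$.

Let $D=\lambda I_k\oplus I_{s-k}$ and let $\cL$ be reducible. By block elimination, $\cL$ is equivalent to $\red\cL\oplus I$ over $\F[\lambda]$, and $D^{-1}\cL$ is equivalent to $\lambda^{-1}\red\cL\oplus I$ over $\F[\lambda^{-1}]$. The polynomial right and left null vectors $z_1,y_1$ of $\red\cL$ correspond to those of $\cL$ through $z=[\,z_1;\,-G^{-1}\cL_{21}z_1\,]$ and $y^T=[\,y_1^T,\,-y_1^T\cL_{12}G^{-1}\,]$. Their degrees satisfy
\begin{equation}\label{eq:deg}
\deg z=\deg z_1,\qquad \deg(y^TD)=\deg y_1+1 .
\end{equation}

The next lemma is the standard realization of rational expressions; see, e.g., \cite{HMS}.

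\begin{lemma}\label{lem:real}
For every formula $\cL_Z$ there is a bordered pencil $\widehat\cL_Z$, linear in $I,Z_0,\dots,Z_r$, that is reducible with $\red\widehat\cL_Z=\cL_Z$ wherever $\cL_Z$ is defined.
\end{lemma}

\begin{proof}
Every expression can be written as $u^TG(Z)^{-1}v$, where $u,v$ are constant scalar vectors and $G(Z)$ is a linear block matrix that is nonsingular wherever the expression is defined. This follows by induction. For a linear expression $\ell$, a sum, a product and an inverse, use respectively
$$\begin{bmatrix}I&-\ell\\0&I\end{bmatrix},\quad \begin{bmatrix}G_1&0\\0&G_2\end{bmatrix},\quad \begin{bmatrix}G_1&-v_1u_2^T\\0&G_2\end{bmatrix},\quad \begin{bmatrix}G_1&v_1\\u_1^T&0\end{bmatrix}.$$
Taking the direct sum over all blocks gives $\cL_Z=B_1(\lambda)G(Z)^{-1}B_2$ with a scalar pencil $B_1$ and a constant scalar matrix $B_2$. Put $\widehat\cL_Z=\left[\begin{smallmatrix}0&B_1\\-B_2&G\end{smallmatrix}\right]$.
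\end{proof}

\section{General Ansatz Spaces}\label{sec:gen}

\begin{definition}[General Ansatz Equation]\label{def:frame}
Let $s=a+b+1\geq k$ with $a,b\geq0$. A \emph{frame} of size $s$ is a pair of matrices $M\in\F[\lambda]^{(b+1)\times s}$ and $N\in\F[\lambda]^{s\times(a+1)}$ that have full rank at every point of $\C$. Its \emph{ansatz space} $\mathbb{A}(P)$ consists of all bordered pencils $\cL$ of size $s$ with
\begin{equation}\label{eq:ansatz}
M(\lambda)\,\cL(\lambda)\,N(\lambda)=\alpha P(\lambda)\oplus0_{bn\times an}
\end{equation}
for some $\alpha\in\F$. If $\alpha=1$, we call $\cL$ a \emph{solution for $P$}.

Let $\W$ be the space of all solutions $L$ for scalar polynomials $p\in\F_k[\lambda]$, and write $p=\Phi(L)$. The frame is \emph{admissible} if $\Phi:\W\to\F_k[\lambda]$ is onto and $\W$ contains a regular pencil.
\end{definition}

Admissibility refers to the case $n=1$ only. Reading \eqref{eq:ansatz} separately for each of the $n^2$ positions within the blocks, we obtain for admissible frames and $P\neq0$
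\begin{equation}\label{eq:dim}
\dim\mathbb{A}(P)=n^2\dim\ker\Phi+1 .
\end{equation}

\begin{example}\label{ex:quad}
Equation \eqref{eq:BK} comes from an admissible frame with $s=k$, $a=\eta$ and $b=\epsilon$. For $k=2$, a different admissible frame appears in
$$\begin{bmatrix}1&0\\-\lambda&1\end{bmatrix}\begin{bmatrix}P_0+\lambda P_1&P_2\\ \lambda P_0&P_1+\lambda P_2\end{bmatrix}\begin{bmatrix}1\\ \lambda^2\end{bmatrix}=\begin{bmatrix}P(\lambda)\\0\end{bmatrix}.$$
We return to this pencil in Section~\ref{sec:one}.
\end{example}

We now rewrite \eqref{eq:ansatz} in triangular form. Let $N_1$ be the first column of $N=[\,N_1\ N_2\,]$. Complete $M$ and $N$ to matrices $U=\left[\begin{smallmatrix}*\\M\end{smallmatrix}\right]$ and $V=[\,N_2\ N_1\ *\,]$ in $\GL_s(\F[\lambda])$. Then $\cL$ is a solution for $P$ if and only if
\begin{equation}\label{eq:T}
T:=U\cL V=\begin{bmatrix}T_{11}&T_{12}&T_{13}\\0&P&T_{23}\\0&0&T_{33}\end{bmatrix},
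\end{equation}
with diagonal blocks of sizes $an$, $n$ and $bn$. Let $\cX\subset\cX'$ be the spans over $\K$ of the first $a$ and $a+1$ columns of $V$, and define $\cY\subset\cY'$ in the same way from $U^{-1}$. For $n=1$, the zero pattern in \eqref{eq:T} says that $\cL\cX\subseteq\cY$ and $\cL\cX'\subseteq\cY'$.

There is a second triangular form at infinity. Choose $V_\infty,U_\infty\in\GL_s(\F[\lambda^{-1}])$ such that $V_\infty$ is adapted to $\cX\subset\cX'$ and $U_\infty^{-1}$ is adapted to $D^{-1}\cY\subset D^{-1}\cY'$. Then $V_\infty=VR$ and $U_\infty D^{-1}=SU$, where $R$ and $S$ are block upper triangular and invertible over $\F[\lambda,\lambda^{-1}]$. Their middle entries are therefore monomials. After scaling,
\begin{equation}\label{eq:Tinf}
T^\infty:=U_\infty D^{-1}\cL V_\infty=STR,\qquad R_{22}=\lambda^{-\epsilon},\quad S_{22}=\lambda^{-\eta-1}.
\end{equation}
The matrix $T^\infty$ is a polynomial in $\lambda^{-1}$. We call the integers $\epsilon$ and $\eta$ the \emph{shifts} of the frame. They depend only on the four subspaces. Indeed, the middle column of $V$ generates the rank one module $(\cX'\cap\F[\lambda]^s)/(\cX\cap\F[\lambda]^s)$, so it is unique modulo $\cX$ up to a constant factor, and similarly for $V_\infty$, $U^{-1}$ and $U_\infty^{-1}$. For \eqref{eq:BK} the shifts are the given $\epsilon$ and $\eta$.

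\begin{lemma}\label{lem:det}
The shifts of an admissible frame satisfy $\epsilon+\eta+1=k$. For every solution $\cL$ for $P$, the products $\det T_{11}\det T_{33}$ and $\det T^\infty_{11}\det T^\infty_{33}$ are independent of $\lambda$ and agree up to a nonzero factor. In particular,
\begin{equation}\label{eq:h}
\det\cL(\lambda)=c^n\det C(\cL)\,\det P(\lambda),\qquad C(\cL):=T_{11}(0)\oplus T_{33}(0),
\end{equation}
with a constant $c\neq0$.
\end{lemma}

\begin{proof}
Put $m=\epsilon+\eta+1$. The middle block $\lambda^{-m}P$ of $T^\infty$ is a polynomial in $\lambda^{-1}$. Since $P=\lambda^k$ occurs, $m\geq k$. As $\det S\det R$ is a nonzero constant times $\lambda^{-k}$, we have
$$\det T_{11}^\infty\det T_{33}^\infty=c_1^n\,\lambda^{(m-k)n}\det T_{11}\det T_{33},\qquad c_1\neq0 .$$
The left side is a polynomial in $\lambda^{-1}$ and the right side is a polynomial in $\lambda$, so both are constant. For a regular solution they are nonzero, which forces $m=k$.
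\end{proof}

The \emph{condition matrix} $C(\cL)$ is constant and depends linearly on $\cL$. It takes the role of the matrices $C_1$ and $C_2$ in \cite{FS}.

\begin{theorem}[Universality of the Ansatz Equation]\label{thm:main}
For a linear formula $\cL_Z$ that satisfies (V1), the following are equivalent.
\begin{enumerate}
\item It is valid in some size $n\geq k^2$.
\item It is valid in every size.
\item There is an admissible frame $(M,N)$ of size $k$ with $M\cL_ZN=P_Z\oplus0$ for all tuples $Z$ of all sizes.
\end{enumerate}
For an arbitrary valid formula, there is an admissible frame of some size $s\geq k$ with $M\widehat\cL_ZN=P_Z\oplus0$ for all $Z$, where $\widehat\cL_Z$ is the bordered pencil of Lemma~\ref{lem:real}.
\end{theorem}

The proof rests on the following lemma.

\begin{lemma}\label{lem:split}
Let finitely many $L_j\in\K^{s\times s}$ and $p_j,z_j\in\K$ be given, such that $L_\circ=\sum z_jL_j$ is nonsingular and $p_\circ=\sum z_jp_j\neq0$. Let $n\geq s^2$. Suppose that $\sum L_j\otimes Z_j$ is singular for all $Z_j\in\K^{n\times n}$ for which $\sum p_jZ_j$ is singular. Put
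\begin{equation}\label{eq:Aj}
A_j=L_\circ^{-1}L_j-(p_j/p_\circ)I_s .
\end{equation}
Then every composition series of $\K^s$ under the $A_j$, that is, every maximal chain of common invariant subspaces, has a one-dimensional factor on which all $A_j$ act as zero.
\end{lemma}

\begin{proof}
Let $\mathcal{A}$ be the unital algebra generated by the $A_j$, and let $\mathcal{J}=\sum_jA_j\mathcal{A}$ be the ideal spanned by their nonempty products. We first show that $I\notin\mathcal{J}$.

Starting from $B_1=I$ and multiplying on the left, we can build a basis $B_1,\dots,B_d$ of $\mathcal{A}$ with $B_i=A_{j(i)}B_{\pi(i)}$ and $\pi(i)<i$ for $i\geq2$. Here $d\leq s^2\leq n$. Suppose that $I=\sum_{j,i}c_{ji}A_jB_i$, and consider the $n$ equations
$$\sum_{j,i}c_{ji}A_jx_i=0,\qquad x_i-A_{j(i)}x_{\pi(i)}=0\quad(2\leq i\leq d),\qquad x_i=0\quad(d<i\leq n)$$
for $x_1,\dots,x_n\in\K^s$. The middle equations give $x_i=B_ix_1$, and then the first gives $x_1=0$. So the matrix of the system is nonsingular. Up to a permutation, it has the form $I_s\otimes Y+\sum A_j\otimes Y_j$ with $Y=\operatorname{diag}(0,1,\dots,1)$. Set
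$$Z_j=Y_j+z_j\Big(Y-\sum_i(p_i/p_\circ)Y_i\Big).$$
Then $\sum p_jZ_j=p_\circ Y$ is singular, whereas
$$\sum L_j\otimes Z_j=(L_\circ\otimes I_n)\Big(I_s\otimes Y+\sum A_j\otimes Y_j\Big)$$
is nonsingular. This contradiction proves $I\notin\mathcal{J}$.

Now let $0=\cX_0\subset\dots\subset\cX_t=\K^s$ be a composition series. The algebra induced by $\mathcal{A}$ on $\cX_i/\cX_{i-1}$ is finite-dimensional and has a faithful simple module, so it is simple. If $\mathcal{J}$ does not act as zero on this factor, then some $E_i\in\mathcal{J}$ acts on it as the identity. If this happened for every $i$, we would have $(I-E_1)\cdots(I-E_t)=0$ and hence $I\in\mathcal{J}$. So $\mathcal{J}$ acts as zero on some factor. Being simple, that factor has dimension one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication $3\Rightarrow2$ follows from \eqref{eq:h}, and $2\Rightarrow1$ is trivial. We prove $1\Rightarrow3$ together with the last assertion. Since $\det\widehat\cL_Z=\det G(Z)\det\cL_Z$, in both cases we are given a bordered pencil
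$$L_{-1}\otimes I+\sum_{j=0}^rL_j\otimes Z_j$$
of size $s$, with scalar pencils $L_j$, that satisfies (V1) and satisfies (V2) in some size $n\geq s^2$.

\emph{Step 1: a determinant identity.} Replace $I$ by a new variable $Z_{-1}$ and write $\cL=\sum_{j\geq-1}L_j\otimes Z_j$. Then $P_Z=\sum p_jZ_j$, where $p_j=\lambda^j$ for $0\leq j\leq k$ and $p_j=0$ otherwise. Property (V2) persists, because multiplying all variables by $Z_{-1}^{-1}$ changes no eigenvalues.

For almost all $Z$, the polynomial $\det P_Z$ has $kn$ distinct roots. They are roots of $\det\cL$, whose degree is at most $kn$. Hence
$$\det\cL(\lambda)\,\det Z_0=\det\cL(0)\,\det P_Z(\lambda)$$
identically in $\lambda$ and the entries of $Z$. The polynomial $\det Z_0$ is irreducible and does not divide $\det P_Z(\lambda)$, so it divides $\det\cL(0)$. Thus $\det\cL(\lambda)=h(Z)\det P_Z(\lambda)$ with a polynomial $h$. This identity remains true when the entries of $Z$ are taken from $\K$.

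\emph{Step 2: triangularization.} By (V1) there are scalars $z_j\in\F$ for which $L_\circ=\sum z_jL_j$ is regular. After a small change of the $z_j$, the polynomial $p_\circ=\sum z_jp_j$ has degree $k$. By Step~1, Lemma~\ref{lem:split} applies. It gives subspaces $\cX\subset\cX'$ of dimensions $a$ and $a+1$ with $A_j\cX'\subseteq\cX$ for all $j$.

Choose $U,V\in\GL_s(\F[\lambda])$ such that $V$ is adapted to $\cX\subset\cX'$ and $U^{-1}$ is adapted to $L_\circ\cX\subset L_\circ\cX'$. Since $L_j=L_\circ(A_j+(p_j/p_\circ)I)$, every $UL_jV$ has the zero pattern of \eqref{eq:T}. Its middle entry is $gp_j$, where $g\in\K$ does not depend on $j$.

\emph{Step 3: the middle entry.} Since $p_0=1$, the function $g$ is a polynomial. The product $gp_\circ$ divides the nonzero polynomial $\det L_\circ$, whose degree is at most $k=\deg p_\circ$. So $g$ is a nonzero constant, and we scale $U$ to make $g=1$. Read off $M$ and $N$ from $U$ and $V$ as in \eqref{eq:T}. Then $ML_jN=p_j\oplus0$ for all $j$. This proves both the ansatz equation and the admissibility of the frame.
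\end{proof}

Conversely, every admissible frame of size $k$ belongs to a valid linear formula. Choose $L_j\in\W$ with $\Phi(L_j)=\lambda^j$ for $j\leq k$, and let $L_{k+1},\dots,L_r$ be a basis of $\ker\Phi$. Then $\sum L_j\otimes Z_j$ runs through all solutions.

\subsection{The Linearization Condition}

\begin{theorem}[Linearization Condition for $\mathbb{A}(P)$]\label{thm:lin}
Fix an admissible frame. Let $P$ be regular or singular, and let $\cL$ be a reducible solution for $P$ with nonsingular $C(\cL)$.
\begin{enumerate}
\item The pencil $\red\cL$ is a strong linearization of $P$.
\item Its right minimal indices are those of $P$ plus $\epsilon$, and its left minimal indices are those of $P$ plus $\eta$.
\item For $\mu\in\C$, taking the middle block of $V(\mu)^{-1}z$ and of $y^TU(\mu)^{-1}$ maps the right and left null spaces of $\cL(\mu)$ bijectively onto those of $P(\mu)$. At infinity the same holds with $V_\infty$, $U_\infty$, $D^{-1}\cL$ and $\lambda^{-k}P$.
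\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:det}, the blocks $T_{11},T_{33}$ are invertible over $\F[\lambda]$, and $T^\infty_{11},T^\infty_{33}$ are invertible over $\F[\lambda^{-1}]$. Block elimination turns $T$ into $I\oplus P$ and $T^\infty$ into $I\oplus\lambda^{-k}P$. Comparing Smith forms gives statement~1.

Write $V^{-1}z=[\,x_1;\,x;\,x_3\,]$. Then $\cL z=0$ if and only if
$$x_3=0,\qquad Px=0,\qquad x_1=-T_{11}^{-1}T_{12}x .$$
This holds at each point $\mu$. Together with its analogues on the left and at infinity, it proves statement~3.

It also holds over $\K$, and shows that a null vector $z$ is polynomial exactly when $x$ is. The middle block of $V_\infty^{-1}z=R^{-1}V^{-1}z$ is $\lambda^\epsilon x$. So $\lambda^{-d}z$ is a polynomial in $\lambda^{-1}$ exactly when $\lambda^{\epsilon-d}x$ is. Hence $\deg z=\deg x+\epsilon$.

For a left null vector $y$, the first block of $y^TU^{-1}$ vanishes. If its middle block is $u^T$, then the middle block of $y^TDU_\infty^{-1}=y^TU^{-1}S^{-1}$ is $\lambda^{\eta+1}u^T$. As before, $\deg(y^TD)=\deg u+\eta+1$. Statement~2 now follows from \eqref{eq:deg}.
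\end{proof}

Together with Theorem~\ref{thm:main}, this gives a statement in which no frame appears.

\begin{corollary}[Strong Linearization Theorem for Valid Formulas]\label{cor:all}
For every valid formula there are integers $\epsilon,\eta$ with $\epsilon+\eta+1=k$ such that the following holds for all $n$. The quotient $\gamma(Z)=\det\cL_Z/\det P_Z$ is independent of $\lambda$ and extends continuously to all $Z$ at which the formula is defined. Whenever $\gamma(Z)\neq0$, the pencil $\cL_Z$ is a strong linearization of $P_Z$ that shifts the right and left minimal indices by $\epsilon$ and $\eta$. In particular, if $P_Z$ is regular, then $\cL_Z$ is a strong linearization if and only if it is regular.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and \eqref{eq:h}, $\gamma(Z)=c^n\det C(\widehat\cL_Z)/\det G(Z)$. Apply Theorem~\ref{thm:lin} to $\widehat\cL_Z$.
\end{proof}

For singular $P$ the condition is sufficient but not necessary, already in $\mathbb{G}_1(P)$; see \cite[Rem.~2]{FS}.

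\subsection{Backward Errors}

For a Laurent series $F=\sum F_i\lambda^i$ with matrix coefficients over $\F$, put $\|F\|=\sum\|F_i\|_2$. This norm is submultiplicative.

\begin{theorem}[Backward Errors in $\mathbb{A}(P)$]\label{thm:stab}
For every admissible frame there are constants $c,\nu>0$, independent of $n$, with the following property. Let $\cL$ be a reducible solution for $P$ with nonsingular $C(\cL)$, and put
$$\kappa=\max\{1,\|\cL\|,\|C(\cL)^{-1}\|\}.$$
Let $\Delta$ be any $kn\times kn$ pencil with $c\kappa^\nu\|\Delta\|\leq1$. Then $\red\cL+\Delta$ is a strong linearization of a polynomial $\widetilde P$ of grade $k$ with
$$\|\widetilde P-P\|\leq c\kappa^\nu\|\Delta\| .$$
Its right and left minimal indices are those of $\widetilde P$ plus $\epsilon$ and $\eta$, respectively.
\end{theorem}

\begin{proof}
Put $\delta=\|\Delta\|$. We write $O(t)$ for a term of norm at most $c'\kappa^{\nu'}t$, where $c',\nu'$ depend only on the frame and the fixed matrices $U,V,U_\infty,V_\infty$. Each smallness requirement below has the form $c'\kappa^{\nu'}\delta\leq1$. Let $\cW$ be the algebra of Laurent series of finite norm. Let $\cW_+$ and $\cW_-$ be the subalgebras without negative and without positive powers, respectively.

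\emph{Step 1: the outer blocks.} We have $T_{11}^{-1}=R_{11}(T_{11}^\infty)^{-1}S_{11}$, and $(T^\infty_{11})^{-1}$ is a polynomial in $\lambda^{-1}$. So the degree of the polynomial $T_{11}^{-1}$ is bounded by a constant of the frame. Computing its coefficients from the Taylor expansion at $0$ gives $T_{11}^{-1}=O(1)$, and hence also $(T^\infty_{11})^{-1}=O(1)$. The same holds for $T_{33}$ and $T_{33}^\infty$.

Let $\widetilde\cL=\cL+(\Delta\oplus0)$, so that $\red\widetilde\cL=\red\cL+\Delta$. Put $\widetilde T=U\widetilde\cL V$ and $\widetilde T^\infty=S\widetilde TR$. Delete the middle block row and column of these two matrices. By a Neumann series, the resulting submatrices are invertible over $\cW_+$ and $\cW_-$, respectively. Their inverses differ by $O(\delta)$ from those for $\Delta=0$.

\emph{Step 2: two Schur complements.} Let $\Sigma_+$ and $\Sigma_-$ be the Schur complements of these submatrices, and let $E$ be the middle block column of the identity. There are unique block columns $H_\pm$ and block rows $J_\pm$ over $\cW_\pm$, with middle block $I$, such that
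$$\widetilde TH_+=E\Sigma_+,\quad J_+\widetilde T=\Sigma_+E^T,\quad \widetilde T^\infty H_-=E\Sigma_-,\quad J_-\widetilde T^\infty=\Sigma_-E^T .$$
For $\Delta=0$ we have $\Sigma_+=P$ and $\Sigma_-=\lambda^{-k}P$, and the last block of $H_-$ and the first block of $J_+$ vanish. Since $R$ and $S$ are block upper triangular, it follows that
$$\Sigma_+=P+O(\delta),\quad \Xi:=\lambda^\epsilon E^TRH_-=I+O(\delta),\quad \Omega:=\lambda^{-\eta-1}J_+S^{-1}E=I+O(\delta).$$
Multiplying $\widetilde TRH_-=S^{-1}E\Sigma_-$ by $J_+$ yields
\begin{equation}\label{eq:glue}
\Sigma_+\Xi=\lambda^k\,\Omega\,\Sigma_- .
\end{equation}

\emph{Step 3: the polynomial $\widetilde P$.} We use the classical Wiener--Hopf factorization near the identity \cite{CG}. Let $\Pi$ be the projection onto the negative powers. For small $\|\Gamma\|$, the equation $X=-\Pi(\Gamma(I+X))$ has a solution with $\|X\|\leq\|\Gamma\|/(1-\|\Gamma\|)$, by contraction. Then $(I+\Gamma)(I+X)$ has no negative powers. Thus we can write $\Xi=\Xi_+\Xi_-$ and $\Omega=\Omega_+\Omega_-$, where $\Xi_\pm$, $\Omega_\pm$ and their inverses lie over $\cW_\pm$ and equal $I+O(\delta)$. By \eqref{eq:glue},
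$$\widetilde P:=\Omega_+^{-1}\Sigma_+\Xi_+=\lambda^k\,\Omega_-\Sigma_-\Xi_-^{-1}.$$
The first expression has no negative powers and the second has no powers above $k$. So $\widetilde P$ is a polynomial of grade $k$, and $\widetilde P=P+O(\delta)$.

\emph{Step 4: elementary divisors.} By construction, $\widetilde\cL$ is equivalent to $I\oplus\widetilde P$ over $\cW_+$, and $D^{-1}\widetilde\cL$ is equivalent to $I\oplus\lambda^{-k}\widetilde P$ over $\cW_-$. The transformations and their inverses are bounded on $|\lambda|\leq1$ and on $|\lambda|\geq1$, respectively. The normal rank and the partial multiplicities at a point are determined by the orders with which the singular values vanish as $\lambda$ approaches it. Such transformations preserve these orders. Hence the Smith forms agree, also at infinity, and $\red\widetilde\cL$ is a strong linearization of $\widetilde P$.

\emph{Step 5: minimal indices.} The right null vectors of $\widetilde\cL$ over $\cW$ are the vectors $z=VH_+x_+=V_\infty H_-x_-$ with $\Sigma_\pm x_\pm=0$. Here $x_+=\lambda^{-\epsilon}\Xi x_-$. They correspond bijectively to the null vectors
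$$x=\Xi_+^{-1}x_+=\lambda^{-\epsilon}\Xi_-x_-$$
of $\widetilde P$. The vector $z$ lies over $\cW_+\cap\lambda^d\cW_-=\F_d[\lambda]$ exactly when $x$ lies over $\cW_+\cap\lambda^{d-\epsilon}\cW_-$.

On the left, $y^T=u_+^TJ_+U$ and $y^TD=u_-^TJ_-U_\infty$ with $u_-^T=\lambda^{\eta+1}u_+^T\Omega$. The corresponding null vector of $\widetilde P$ is
$$u^T=u_+^T\Omega_+=\lambda^{-\eta-1}u_-^T\Omega_-^{-1}.$$
So $y$ is polynomial exactly when $u$ is, and then $\deg(y^TD)=\deg u+\eta+1$. We conclude with \eqref{eq:deg}.
\end{proof}

For companion forms in the sense of \cite{DDM}, and for a much wider class, the condition number can be removed.

\begin{corollary}[Companion Forms]\label{cor:comp}
Suppose that a formula without inverses and free parameters is a linearization of every regular $P$ of every size. Then it is a strong linearization of every square $P$, with fixed shifts $\epsilon,\eta\geq0$. For $\|P\|\leq1$, it satisfies the conclusion of Theorem~\ref{thm:stab} with $c\kappa^\nu$ replaced by a constant independent of $P$ and $n$.
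\end{corollary}

\begin{proof}
The formula is valid, and $\det C(\widehat\cL_Z)\neq0$ for all complex $Z$ with regular $P_Z$. (If $\F=\mathbb{R}$, apply the hypothesis to the real form of $Z$, which is similar to $Z\oplus\overline Z$.) The singular polynomials lie in the set $\det Z_0=\det Z_k=0$, which has codimension two. So the polynomial $\det C(\widehat\cL_Z)$ has no zeros at all. Theorem~\ref{thm:lin} therefore always applies, and $P=0$ shows that $\epsilon,\eta\geq0$.

We can now write $C(\widehat\cL_Z)=C_\circ\,(I+\sum C_j\otimes Z_j)$ with a nonsingular scalar matrix $C_\circ$. By \cite[Cor.~3.4]{KV}, a matrix $I+\sum C_j\otimes Z_j$ is nonsingular for all tuples of all sizes only if the $C_j$ are jointly nilpotent. Its Neumann series then has at most $s-1$ terms, which bounds $\kappa$ for $\|P\|\leq1$.
\end{proof}

\section{Double Ansatz Equations and the Superpartition Principle}\label{sec:double}

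A formula may satisfy several ansatz equations. For the spaces $\mathbb{G}_{\eta+1}(P)\cap\mathbb{G}_{k-\eta}(P)$ with $\eta+1<k-\eta$, two phenomena were found in \cite[Sec.~4]{FS}. Their pencils lie in all intermediate spaces, and they fail to linearize a regular $P$ with the eigenvalue $0$. The second resembles the eigenvalue exclusion theorem for $\mathbb{DL}$ \cite[Thm.~6.7]{MMMM}. Both have a counterpart for every valid linear formula. We write $P(\infty)=P_k$.

\begin{theorem}[Superpartition and Eigenvalue Exclusion]\label{thm:super}
Let $\F=\C$. Suppose that a valid linear formula satisfies the ansatz equations of two frames with right shifts $\epsilon_1<\epsilon_2$. Then every integer between $\epsilon_1$ and $\epsilon_2$ is the right shift of a frame for this formula. Moreover, there is a fixed $\mu\in\C\cup\{\infty\}$ such that $\cL_Z$ is a singular pencil whenever the matrix $P_Z(\mu)$ is singular.
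\end{theorem}

\begin{proof}
We use the notation of the proof of Theorem~\ref{thm:main}. Call a composition factor \emph{trivial} if all matrices \eqref{eq:Aj} act on it as zero. Adapt $U^{-1}$ and $V$ to a whole composition series. As in Step~3 of that proof, each trivial factor contributes a multiple of $p_\circ$ to $\det L_\circ$. So there is exactly one trivial factor, and it determines a frame. By Lemma~\ref{lem:det}, the determinants of the other diagonal blocks are independent of $\lambda$ for almost all $Z$, and hence for all $Z$. Conversely, the subspaces $\cX\subset\cX'$ of any frame for the formula form the trivial factor of some composition series.

By the usual proof of the Jordan--H\"older theorem, any two composition series are joined by a sequence of steps that each replace one subspace. It suffices to show that a step changes the shift by at most one, and that a change produces a point $\mu$ as claimed.

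A step that affects $\cX$ or $\cX'$ replaces $\cX_0\subset\cX_1\subset\cX_2$ by $\cX_0\subset\cX_1'\subset\cX_2$, or conversely, where $\cX_2/\cX_1$ and $\cX_1'/\cX_0$ are trivial. Let $\epsilon$ and $\epsilon'$ be the two shifts. In coordinates adapted to the first series, the part of $\cL$ belonging to $\cX_2/\cX_0$ is $\left[\begin{smallmatrix}H&B\\0&P\end{smallmatrix}\right]$. The lines $\cX_1'/\cX_0$ and $L_\circ\cX_1'/L_\circ\cX_0$ are spanned by polynomial vectors $[\,x;\,v\,]$ and $[\,y;\,v'\,]$, each with coprime entries, where $v\neq0$. By Step~3 for the second series, we may scale them so that
\begin{equation}\label{eq:swap}
Hx+Bv=yP,\qquad v'=v .
\end{equation}

Suppose that $v(\mu)=0$ for some $\mu\in\C$. Then $x(\mu)\neq0$ and $H(\mu)x(\mu)=y(\mu)P(\mu)$. If $P(\mu)$ is singular, it follows that $\det H(\lambda)=\det H(\mu)=0$, and $\cL$ is singular. This implication also holds for tuples over $\K$. So Lemma~\ref{lem:split} applies to $H$ and the constants $p_j(\mu)$. Since $\cX_1/\cX_0$ is simple, it has dimension one, and $H=cP(\mu)$ with a constant $c\neq0$. Now insert the scalar polynomial $P=\lambda-\mu$ in \eqref{eq:swap}. Then $v$ divides $y(\lambda-\mu)$, and by coprimality it divides $\lambda-\mu$. So $v$ has at most one finite zero, counted with multiplicity.

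Repeat the argument over $\F[\lambda^{-1}]$. By the definition of the shifts, $v$ is replaced by $v_\infty=\lambda^{\epsilon-\epsilon'}v$, which is thus a polynomial in $\lambda^{-1}$. If $v_\infty$ vanishes at $\infty$, then this zero is simple, $\mu=\infty$ has the claimed property, and $H$ is a multiple of $P_k$. The last fact rules out $H=cP(\mu)$ for finite $\mu$.

Finally, $\epsilon'-\epsilon$ is the sum of $\deg v$ and the order of vanishing of $v_\infty$ at $\infty$. So it equals $0$ or $1$, and in the second case we have found $\mu$.
\end{proof}

\section{General Ansatz Spaces and the Block Kronecker Ansatz Spaces}\label{sec:BK}

From now on all frames have size $s=k$. Transposition maps the frame $(M,N)$ to $(N^T,M^T)$. It exchanges $a$ with $b$ and $\epsilon$ with $\eta$. The first result characterizes the spaces of \cite{FS} without reference to Kronecker blocks.

\begin{theorem}[Characterization of $\mathbb{G}_{\eta+1}(P)$ by its Dimension]\label{thm:max}
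For every admissible frame of size $k$ and every $P\neq0$,
$$\dim\mathbb{A}(P)\leq k(k-1)n^2+1 .$$
Equality holds if and only if a constant equivalence, independent of $P$ and $n$, maps $\mathbb{A}(P)$ onto $\mathbb{G}_{a+1}(P)$.
\end{theorem}

\begin{proof}
The spaces $\mathbb{G}_{a+1}(P)$ have this dimension \cite[Thm.~1]{FS}. By \eqref{eq:dim}, we have to show that $\dim\ker\Phi\leq k(k-1)$ and to examine the case of equality. Fix a regular $L_\circ\in\W$, so that $L_\circ\cX=\cY$ and $L_\circ\cX'=\cY'$.

\emph{Step 1: annihilators of low degree.} Let $\rho$ be a row of degree at most one with $\rho N=0$. For every constant column $x$, the pencil $L_\circ+x\rho$ lies in $\W$ and has the same image under $\Phi$ as $L_\circ$. Its determinant is $(1+\rho L_\circ^{-1}x)\det L_\circ$. By \eqref{eq:h}, the row $\rho L_\circ^{-1}$ is therefore constant. It annihilates $\cY'$, so such rows $\rho$ form a space of dimension $\beta\leq b$.

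If $\rho$ is constant, the same applies to $\lambda\rho$, which forces $\rho=0$. So the $k$ rows of $N$ are linearly independent over $\F$. By symmetry, so are the $k$ columns of $M$.

\emph{Step 2: counting.} Let $\mathcal{V}\subset\K^{b+1}$ be the $\F$-span of the columns of $M$, and let $\mathcal{U}=\{\rho N:\deg\rho\leq1\}$. These spaces have dimensions $k$ and $2k-\beta$ over $\F$. The range of $L\mapsto MLN$ on all $k\times k$ pencils is spanned by the products $vu$ with $v\in\mathcal{V}$ and $u\in\mathcal{U}$. To bound its dimension, change coordinates over $\K$ so that $\mathcal{V}$ and $\mathcal{U}$ contain all unit vectors.

Say that a vector has leading term $(i,t)$ if its last nonzero entry is in position $i$ and has degree $t$ as a rational function. An $\F$-space of dimension $d$ has exactly $d$ different leading terms. Let $I_i$ be the set of all $t$ such that $(i,t)$ occurs in $\mathcal{V}$, and define $J_j$ in the same way for $\mathcal{U}$. All these sets are nonempty.

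If $v$ and $u$ have leading terms $(i,t)$ and $(j,t')$, then the last nonzero row of $vu$ is row $i$, and it has leading term $(j,t+t')$. Products with distinct triples $(i,j,t+t')$ are linearly independent over $\F$. Since $|I_i+J_j|\geq|I_i|+|J_j|-1$, the range has dimension at least
$$(a+1)k+(b+1)(2k-\beta)-(a+1)(b+1)=k(k+1)+(b+1)(b-\beta).$$
Hence $\dim\ker\Phi\leq k(k-1)-(b+1)(b-\beta)$.

\emph{Step 3: equality.} In this case $\beta=b$. By Step~1, $\cY'$ is then spanned by constant vectors. By symmetry, so is $\cX$. After a constant equivalence, $\cY'$ is spanned by the first $a+1$ unit vectors and $\cX$ by the last $a$. Thus
$$\cX'=\cX+\K\,[\,u;\,0\,],\qquad \cY=\{[\,y;\,0\,]:m^Ty=0\},$$
where $u\in\F[\lambda]^{b+1}$ and $m\in\F[\lambda]^{a+1}$ have coprime entries. By the uniqueness of generators noted after \eqref{eq:Tinf}, the ansatz equation becomes
$$(m^T\oplus I_b)\,\cL\,(u\oplus I_a)=\alpha P\oplus0,$$
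up to a rescaling of $\alpha$.

The lower left $b\times(b+1)$ block of $L_\circ$ has full rank and annihilates $u$. So $u$ is proportional to its vector of signed maximal minors, and $\deg u\leq b$. The entries of $u$ are linearly independent by Step~1. Hence they form a basis of $\F_b[\lambda]$, and a further constant equivalence gives $u=\Lambda_b$. In the same way $m=\Lambda_a$, and we arrive at \eqref{eq:BK}.
\end{proof}

\subsection{One-Sided Ansatz Spaces}\label{sec:one}

We call a frame \emph{one-sided} if $a=0$ or $b=0$. By transposition it suffices to treat $a=0$. Then $M$ is unimodular, and with $w=M^{-1}e_1$ the ansatz equation reads
\begin{equation}\label{eq:one}
\cL(\lambda)\,(N(\lambda)\otimes I_n)=\alpha\,w(\lambda)\otimes P(\lambda).
\end{equation}
Here $N$ and $w$ are arbitrary vectors in $\F[\lambda]^k$, each with coprime entries. This is the equation of $\mathbb{L}_1$ with a polynomial ansatz vector. Relations of this type are used in \cite{GHT} to analyze given linearizations. We determine when they produce linearizations.

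\begin{theorem}[Characterization of One-Sided Ansatz Spaces]\label{thm:one}
Let $e=\deg w$, and let $\cN$ be the $\F$-span of the entries of $N$. The frame of \eqref{eq:one} is admissible if and only if $e\leq k-1$, the entries of $w$ span $\F_e[\lambda]$, and
\begin{equation}\label{eq:N}
\dim\cN=k,\qquad \cN+\lambda\cN=\F_{k+e}[\lambda].
\end{equation}
In this case $\epsilon=k-1+e$, $\eta=-e$, and $\dim\mathbb{A}(P)=k(k-1-e)n^2+1$ for $P\neq0$.

Normalize $w=[\,1\ \lambda\ \cdots\ \lambda^e\ 0\ \cdots\ 0\,]^T$ by a constant equivalence. Let the $k-1-e$ rows of $K(\lambda)$ be a basis of the rows $\rho$ of degree at most one with $\rho N=0$. Let $\ell_1,\dots,\ell_e$ be a basis of the linear functionals on $\F_{k+e-1}[\lambda]$ that vanish on $\cN$. Then the last $k-1-e$ block rows of a solution $\cL$ for $P$ equal $C_1(K\otimes I_n)$ with a constant square matrix $C_1$. The matrix $C(\cL)$ is nonsingular if and only if both $C_1$ and
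$$\mathcal{R}(P)=\big[\,\ell_j(\lambda^{i-1}P)\,\big]_{i,j=1}^e\in\F^{en\times en}$$
are nonsingular.
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $\mathcal{V}$ be the span of the entries of $w$. Since $\Phi$ is onto, $\mathcal{V}\cdot\F_k[\lambda]\subseteq\cN+\lambda\cN$, and the latter space has dimension at most $2k$. Choose coprime $w_1,w_2\in\mathcal{V}$ with $\deg w_1=e$. The map $(f_1,f_2)\mapsto w_1f_1+w_2f_2$ from $\F_k[\lambda]^2$ to $\F_{k+e}[\lambda]$ has rank $\min(2k+2,\,k+e+1)$. Hence $e\leq k-1$ and $\F_{k+e}[\lambda]\subseteq\cN+\lambda\cN$.

Let $L_\circ\in\W$ be regular. By \eqref{eq:h}, $N$ is a constant multiple of $\operatorname{adj}(L_\circ)w$, so $\deg N\leq k-1+e$. This proves the second condition in \eqref{eq:N}.

Consequently the rows $\rho$ of degree at most one with $\rho N=0$ form a space $\mathcal{K}$ of dimension $k-1-e$. The $\F$-span of the rows of $L_\circ$ has dimension $k$, and multiplication by $N$ maps it onto $\mathcal{V}\,\Phi(L_\circ)$. As $\dim\mathcal{V}\leq e+1$, it follows that $\dim\mathcal{V}=e+1$ and that this span contains $\mathcal{K}$. If $\mathcal{K}$ contained a constant row $\rho\neq0$, then $\rho$ and $\lambda\rho$ would both be constant combinations of the rows of $L_\circ$. This contradicts regularity, so $\dim\cN=k$.

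\emph{A regularity criterion.} Now assume the stated conditions and normalize $w$. Clearly $\Phi$ is onto, $\ker\Phi$ consists of the pencils with all rows in $\mathcal{K}$, and the last block rows of a solution have the stated form. We claim that, for regular $P$, a solution $\cL$ is regular if and only if $C_1$ and $\mathcal{R}(P)$ are nonsingular. We may work over $\C$. Observe that $\mathcal{R}(P)$ is singular exactly when, for some vector $u\neq0$ of degree less than $e$, all entries of $u^TP$ lie in $\cN$.

Let both matrices be nonsingular. Choose $\mu$ with $\det P(\mu)\neq0$, and suppose that $y^T\cL(\mu)=0$. Then $y^T\cL(\lambda)=(\lambda-\mu)x^T$ with a constant vector $x$, and
$$(\lambda-\mu)\,x^T(N\otimes I)=y^T(w\otimes I)\,P .$$
Hence $y^T(w\otimes I)=(\lambda-\mu)u^T$ with $\deg u<e$ and $u^TP=x^T(N\otimes I)$. This gives $u=0$ and then $x=0$. So the first $e+1$ blocks of $y$ vanish and $y^T\cL=0$. As $C_1$ is nonsingular, $y=0$.

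Conversely, a singular $C_1$ makes $\cL$ singular. Let $C_1$ be nonsingular and let $u^TP=x^T(N\otimes I)$ with $u\neq0$ and $\deg u<e$. For any $\mu$, choose the first $e+1$ blocks of $y$ so that $y^T(w\otimes I)=(\lambda-\mu)u^T$. Then $y^T\cL-(\lambda-\mu)x^T$ annihilates $N\otimes I$, so it is a constant combination of the rows of $K\otimes I$. The remaining blocks of $y$ can be chosen to make it zero. Thus $\cL(\mu)$ is singular for every $\mu$, which proves the claim.

\emph{Sufficiency.} Choose $\mu\in\F$ where the Wronskian of the entries of $N$ is nonzero. No nonzero element of $\cN$ is divisible by $p=(\lambda-\mu)^k$, so $\mathcal{R}(p)$ is nonsingular. With $C_1=I$ we obtain a regular pencil in $\W$, and the frame is admissible. The first column of $V_\infty$ is $\lambda^{-\deg N}N$. Hence $\epsilon=\deg N=k-1+e$ and $\eta=-e$.

Finally, consider the polynomials $\det C(\cL)$ and $\det C_1\det\mathcal{R}(P)$ on the space of all complex solutions. By \eqref{eq:h} and the claim, they have the same zeros wherever $P$ is regular. The remaining set has codimension at least two, so they have the same zeros everywhere.
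\end{proof}

For $e=0$ we recover $\mathbb{G}_1(P)$. For $e\geq1$, condition \eqref{eq:N} is an open condition on the subspace $\cN\subset\F_{k+e-1}[\lambda]$, so these ansatz spaces come in continuous families.

\begin{example}[Hurwitz Pencils]
Take $e=k-1$ and $N=[\,1\ \lambda^2\ \cdots\ \lambda^{2k-2}\,]^T$. With $P_j=0$ for $j<0$ and $j>k$, the only solution for $P$ is
$$\cL(\lambda)=\big[\,P_{2j-i}+\lambda P_{2j+1-i}\,\big]_{i,j=0}^{k-1}.$$
It is a strong linearization whenever the block Hurwitz matrix $[\,P_{2j+1-i}\,]_{i,j=0}^{k-2}$ is nonsingular. For $k=2$ this is the pencil of Example~\ref{ex:quad}, and the condition is $\det P_1\neq0$. For $k=3$ we have
$$\cL(\lambda)=\begin{bmatrix}P_0+\lambda P_1&P_2+\lambda P_3&0\\ \lambda P_0&P_1+\lambda P_2&P_3\\0&P_0+\lambda P_1&P_2+\lambda P_3\end{bmatrix},\qquad \mathcal{R}(P)=\begin{bmatrix}P_1&P_3\\P_0&P_2\end{bmatrix}.$$
\end{example}

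\begin{example}[Negative Shifts]\label{ex:neg}
Let $1\leq e\leq k-1$. Let $\cN$ be spanned by the monomials of degree at most $k+e-1$ other than $\lambda,\lambda^3,\dots,\lambda^{2e-1}$. Then \eqref{eq:N} holds. The singular polynomial
$$P(\lambda)=\begin{bmatrix}1\\ \lambda^e\end{bmatrix}\begin{bmatrix}1&\lambda\end{bmatrix}$$
has left minimal index $e$. For $\deg u<e$ we have $u^TP=[\,f\ \ \lambda f\,]$ with $f=u_1+\lambda^eu_2\in\F_{2e-1}[\lambda]$. If $f$ and $\lambda f$ lie in $\cN$, then the odd and the even coefficients of $f$ vanish, and $u=0$. So $\mathcal{R}(P)$ is nonsingular.

With $C_1=I$ we obtain a strong linearization whose left minimal index is $0$. A strong block minimal bases pencil for $P$ adds nonnegative constants to the minimal indices of $P$ \cite[Sec.~3]{DLPV}. Our pencil is therefore not strictly equivalent to any of them, even by transformations that depend on $P$.
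\end{example}

\subsection{Application: All Shifts, and All Linear Formulas for Quadratics}

\begin{theorem}[The Possible Shifts]\label{thm:shifts}
The shifts of an admissible frame of size $k$ satisfy $\eta\geq-b$ and $\epsilon\geq-a$. Hence every valid linear formula has
$$-(k-1)\leq\eta\leq2(k-1),\qquad \epsilon=k-1-\eta .$$
Each of these $3k-2$ pairs occurs for a valid linear formula that has $\gamma(Z)\neq0$ at some singular $P_Z$.
\end{theorem}

\begin{proof}
We may work over $\C$. Choose a regular $L_\circ\in\W$ with $\deg\Phi(L_\circ)=k$. Write $\Phi(L_\circ)=(\lambda-\mu)q$ and choose $L'\in\W$ with $\Phi(L')=q$. Form $T=ULV$ and $T^\infty=STR$ for the quadratic matrix polynomial $L=L_\circ-(\lambda-\mu)L'$. Both are block triangular with middle entry zero. The block $T_{33}$ is nonsingular at $\mu$, and the entries of $T^\infty$ have degree at most one.

The row
$$y=[\,0,\ \det T_{33},\ -T_{23}\operatorname{adj}T_{33}\,]$$
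is a nonzero polynomial left null vector of $T$. Define $y^\infty$ in the same way from $T^\infty$. It has degree at most $b$.

The product $\det S_{33}\det R_{33}$ is a nonzero constant $c$, as Lemma~\ref{lem:det} shows when applied to $L_\circ$. So $y^\infty S$ is a left null vector of $T$ with first block zero and middle entry $c\lambda^{-\eta-1}\det T_{33}$. Therefore $y^\infty S=c\lambda^{-\eta-1}y$, and
$$y^\infty U_\infty=\lambda\,y^\infty SU=c\,\lambda^{-\eta}\,yU .$$
The left side has degree at most $b$, and the right side has degree at least $-\eta$. Thus $\eta\geq-b$, and transposition gives $\epsilon\geq-a$.

The values $0\leq\eta\leq k-1$ are attained by block Kronecker pencils. The negative values are attained in Example~\ref{ex:neg}, and the values above $k-1$ by its transposes.
\end{proof}

For $k=2$ every frame is one-sided, so the classification is complete.

\begin{corollary}[Linear Formulas for Quadratic Polynomials]
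Let $k=2$. Up to constant equivalence and block transposition, a valid linear formula is of one of two kinds.
\begin{enumerate}
\item Its pencils lie in $\mathbb{G}_1(P)\subset\mathbb{L}_1(P)$.
\item It is the unique solution of $\cL\,(N\otimes I_n)=[\,1\ \lambda\,]^T\otimes P$, where the entries of $N$ are a basis of
$$\{p_0+p_1\lambda+p_2\lambda^2:\ c_0p_0+c_1p_1+c_2p_2=0\},\qquad c_1^2\neq c_0c_2 .$$
\end{enumerate}
A pencil of the second kind is a strong linearization whenever $c_0P_0+c_1P_1+c_2P_2$ is nonsingular.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:main} and~\ref{thm:one}. The case $e=0$ gives the first kind. For $e=1$, the space $\cN$ is the kernel of a functional $(c_0,c_1,c_2)\neq0$. A nonzero functional on $\F_3[\lambda]$ vanishing on $\cN+\lambda\cN$ exists exactly when $(c_0,c_1)$ and $(c_1,c_2)$ are linearly dependent. So \eqref{eq:N} means $c_1^2\neq c_0c_2$. The last statement follows from Theorem~\ref{thm:lin}.
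\end{proof}

\section{Conclusions}\label{sec:con}

Once general polynomial multipliers are allowed, the ansatz equation of \cite{FS} describes every valid linear formula for square matrix polynomials. After bordering, it describes every valid rational formula as well. To establish a new family of this kind, it is enough to check regularity at one scalar input and the eigenvalues at generic inputs. Wherever the condition matrix is nonsingular, strongness, the recovery rules and a backward error bound then follow. The block Kronecker ansatz spaces are the largest ansatz spaces of $kn\times kn$ pencils, but smaller ones contain linearizations with different behavior.

We have listed the admissible frames explicitly only when they are one-sided or of maximal dimension. The others are described by the two scalar conditions of Definition~\ref{def:frame}. We have not optimized the bound $n\geq k^2$ in Theorem~\ref{thm:main} or the constants in Theorem~\ref{thm:stab}, and we have not treated rectangular polynomials.

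\end{document}
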